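\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\xd}{x^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}

\title{A Sharp Phase Transition for the Variational Inversion\\ of Wide Random ReLU Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many outputs a deep network needs for variational regularisation to recover its input. We consider bias-free ReLU networks with Gaussian weights, $n$ inputs, $m$ linear outputs and $L$ hidden layers, whose width is polynomial in $n$ and exceeds $nL^3$ by logarithmic factors. We study global minimisers of the lifted Bregman and least-squares models. For $\ell_1$-regularisation and inputs with $s$ non-zero entries of equal modulus, we prove a sharp transition at
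\[
m=\frac{2s}{\sin^2\vartheta_L}\,\log\frac{n}{sL^2}\qquad(s\to\infty,\ sL^2/n\to0),
\]
where $\vartheta_L$ is an explicit angle with $\vartheta_L\sim3\pi/L$ for large $L$. Above the threshold, the error is linear in the noise level. Below it, no regularisation parameter recovers the input, even from exact data. This extends the Donoho--Tanner threshold for very sparse vectors to every depth. We also give conditions for success and for failure with general seminorms, including the total variation. Finally, for larger polynomial widths and small fixed noise, we show that a polynomial-time iteration recovers an $s$-sparse input from $O(Ls\log(en/s))$ outputs. At large depth it therefore succeeds where exact variational minimisation fails.

\medskip\noindent\textbf{Keywords:} Inverse problems, network inversion, lifted Bregman formulation, variational regularisation, iterative regularisation, phase transition, Gaussian width
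\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to find out what a neural network retains about its input is to reconstruct the input from the output. Following \citet{mv}, this is often done by variational regularisation, which balances agreement with the output against a convex functional $R$ such as the total variation. Reconstructions from deeper layers tend to resemble the original less. It is tempting to conclude that information has been lost, but a reconstruction depends on the inversion method as well as on the network.

\citet{wb} placed network inversion within regularisation theory. They introduced a lifted Bregman model and, for a single layer, estimated the distance to an $R$-minimising solution under a source condition. They left open both a multi-layer theory and an analysis of iterative regularisation (see also \citealp{unified}). Their experiments concern encoders with fewer outputs than inputs. For such networks, a multi-layer theory must first decide whether the true input is the $R$-minimising solution at all.

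For linear Gaussian measurements the answer is known precisely. Recovery of a very sparse vector by $\ell_1$-minimisation sets in at $m\sim2s\log(n/s)$ \citep{dt}. For general $R$ the threshold is the squared Gaussian width of the descent cone \citep{crpw,almt}. Less is known for deep random networks. \citet{giryes} study approximate embeddings of low-dimensional sets. \citet{hv} and \citet{cocola} analyse unregularised inversion with more outputs than inputs. \citet{depalma} bound from below the $\ell_1$-distance to the zero set of a single output. Recently, \citet{mp} showed that depth amplifies the optimal worst-case effect of noise linearly, including in a setting with a compressive first layer. To our knowledge, no sharp threshold is known for convex regularisation of a deep network.

Here we find this threshold for wide Gaussian ReLU networks without biases. Such a network squeezes the unit sphere into a set of diameter about $3\pi/L$, yet it is almost isometric on scales well below $1/L$. One can therefore start at a vector with small $R$, unrelated to the input, and reach the observed output by a small correction. The threshold comes from computing the exact cost of that correction.

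We prove three results for this model. 1) For seminorms $R$, we give conditions for success and for failure of the inversion in which a Gaussian width of the sublevel set of $R$ is multiplied by about $L/(3\pi)$ (Theorem~\ref{thm:general}). 2) For sparse inputs, $R=\|\cdot\|_1$ and a range of $m\ll n$, we reduce the random problem to a deterministic one with sharp constants (Theorem~\ref{thm:main}). This is the main result, and it gives the threshold in the abstract (Corollary~\ref{cor:flat}). 3) For wider layers, we construct an efficient iteration for sparse inputs that needs a number of outputs linear in $L$ (Theorem~\ref{thm:iter}).

Section~\ref{sec:model} describes the setting. Section~\ref{sec:analysis} analyses the variational models, and Section~\ref{sec:iter} the iteration. Section~\ref{sec:outlook} discusses limitations and open questions.

\section{Model-based inversion of random encoders}\label{sec:model}

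Let $L\ge1$, $n\ge10$ and $m\le n\le M$. With $\sigma(z)=\max(z,0)$, define
\[
F_0(x)=x,\qquad F_l(x)=\sigma(W_lF_{l-1}(x)),\qquad F=F_L,\qquad \net(x)=AF(x).
\]
The entries of $W_1\in\R^{M\times n}$ and $W_2,\dots,W_L\in\R^{M\times M}$ have law $N(0,2/M)$, those of $A\in\R^{m\times M}$ have law $N(0,1/m)$, and all are independent. The input $\xd$ is fixed before the weights are drawn. Since $\net$ is positively homogeneous, we take $\|\xd\|=1$. Put $y=\net(\xd)$, and call $x$ a \emph{solution} if $\net(x)=y$.

Let $R$ be a seminorm with $R(\xd)>0$, and let $K=\{x:R(x)\le R(\xd)\}$. For data with $\frac12\|y^\delta-y\|^2\le\delta^2$ and $\alpha>0$, the model of \citet{wb} is
\begin{equation}\label{eq:lifted}
(x^\alpha,x_1^\alpha,\dots,x_L^\alpha)\in\argmin_{x_0,\dots,x_L}\Big\{\sum_{l=1}^LB_\Psi(x_l,W_lx_{l-1})+\tfrac12\|Ax_L-y^\delta\|^2+\alpha R(x_0)\Big\}.
\end{equation}
Here $\Psi$ is the characteristic function of the non-negative orthant and
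\[
B_\Psi(u,z)=\tfrac12\|u\|^2+\Psi(u)+\tfrac12\|\sigma(z)\|^2-\ip uz\ \ge\ \tfrac12\|u-\sigma(z)\|^2,\qquad B_\Psi(\sigma(z),z)=0.
\]
All our statements hold, with the same proofs, for minimisers of $\frac12\|\net(x)-y^\delta\|^2+\alpha R(x)$.

\begin{definition}
The inversion \emph{succeeds} if minimisers always exist and satisfy
\[
\|x^\alpha-\xd\|\le C_\net(\alpha+\delta^2/\alpha),
\]
where $C_\net$ depends only on the network, $R$ and $\xd$. It \emph{fails} if some neighbourhood of $\xd$ contains no $x^\alpha$ for exact data $y^\delta=y$, whatever the value of $\alpha>0$.
\end{definition}

Success gives the rate $O(\delta)$ for $\alpha=\delta$, whereas failure excludes every parameter choice rule. A standard argument reduces both to properties of $K$.

\begin{lemma}\label{lem:reg}
If $\|x-\xd\|\le C_1\|\net(x)-y\|$ for some $C_1$ and all $x\in K$, the inversion succeeds. If some solution $\tilde x$ has $R(\tilde x)<R(\xd)$, it fails.
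\end{lemma}
\begin{proof}
In this proof, constants may depend on the network, $R$ and $\xd$. A solution $x$, together with its activations, has objective value at most $\delta^2+\alpha R(x)$. For exact data this gives $R(x^\alpha)\le R(\tilde x)$, and the second claim follows from continuity of $R$.

Now take any point with objective value at most $\delta^2+\alpha R(\xd)$. Let $x$ be its input component and $E=\|x-\xd\|$. The loss terms sum to at most $\delta^2+C\alpha E$. Since the layers are Lipschitz, $\|\net(x)-y\|\le C(\delta+\sqrt{\alpha E})$. Moreover, $\beta=\max\{1,R(x)/R(\xd)\}$ satisfies $\beta-1\le C\delta^2/\alpha$. The hypothesis at $x/\beta\in K$ gives $\|x-\beta\xd\|\le C_1\|\net(x)-\beta y\|$. Hence $E\le C(\delta+\sqrt{\alpha E}+\delta^2/\alpha)$, and Young's inequality gives the error estimate. This sublevel set is thus bounded. It is also closed and non-empty, so minimisers exist.
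\end{proof}

We measure the width of the hidden layers by
\[
\eta=\sqrt{nL^3\log^5M\,/\,M}.
\]
From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on a tolerance $\eps\in(0,1)$, and are absolute when no tolerance appears. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. We write $a\asymp b$ for $cb\le a\le Cb$, $\B$ for Euclidean unit balls, and $\mathbf e_j$ for coordinate vectors. \emph{With high probability} means with probability at least $1-C/M-Ce^{-cm}\log M$.

\section{Convergence analysis and phase transition}\label{sec:analysis}

We first describe the geometry of $F$. We then decide which sets contain a solution, and apply the answer to sublevel sets of $R$.

\subsection{Geometry of the hidden layers}

For unit vectors $u,v$ we have $\E\ip{\sigma(W_lu)}{\sigma(W_lv)}=\kappa(\ip uv)$ \citep{cs}, where
\[
\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad\kappa'(\cos\theta)=1-\frac\theta\pi .
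\]
The function $\kappa$ and its $l$-fold iterates $\kappa_l$ are increasing and convex on $[-1,1]$.

\begin{definition}
We set $\vartheta_L=\arccos\kappa_L(0)$ and
\[
d_L(x,x')^2=\|x\|^2+\|x'\|^2-2\|x\|\|x'\|\,\kappa_L(\cos\angle(x,x')).
\]
\end{definition}

The constant $3\pi$ in the next lemma is well known \citep{hayou}. We include a proof because we need uniformity in the angle.

\begin{lemma}\label{lem:kernel}
For $\theta\in(0,\pi]$, put $\theta_l=\arccos\kappa_l(\cos\theta)$ and $t_l=2\sin(\theta_l/2)$.
\begin{enumerate}
\item We have $t_l\asymp\theta/(1+l\theta)$ and $1/t_L=1/t_0+L/(3\pi)+O(\log(L+1))$. In particular, $\sin\vartheta_L\asymp1/L$, and $\vartheta_L\sim3\pi/L$ as $L\to\infty$.
\item If $\theta\le3\pi/4$, then $\kappa_L'(\cos\theta)\asymp(1+L\theta)^{-3}$.
\item We have $|\|x\|-\|x'\||\le d_L(x,x')\le\|x-x'\|\le CL\,d_L(x,x')$. There are numbers $\Lambda_L\ge2$ with $\Lambda_L=L/(3\pi)+O(\log(L+1))$ such that
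\begin{equation}\label{eq:harm}
\frac1{d_L(x,\xd)}\le\frac1{\|x-\xd\|}+\Lambda_L\qquad(x\ne\xd).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $t_{l+1}^2=t_l^2-\frac2\pi(\sin\theta_l-\theta_l\cos\theta_l)$. Thus $0<t_{l+1}<t_l$ and $t_{l+1}/t_l=1-\theta_l/(3\pi)+O(\theta_l^2)$. The increment $1/t_{l+1}-1/t_l$ is a positive continuous function of $\theta_l$ and equals $1/(3\pi)+O(\theta_l)$, so it lies between two positive constants. Summation gives $t_l\asymp\theta/(1+l\theta)$. In particular $\theta_l\le C/(l+1)$, and summing again proves part 1.

For $\theta_l\le3\pi/4$ we have $\log(1-\theta_l/\pi)=3\log(t_{l+1}/t_l)+O(\theta_l^2)$. Therefore $\kappa_L'(\cos\theta)=\prod_{l<L}(1-\theta_l/\pi)\asymp(t_L/t_0)^3$, which is part 2.

Let $\Lambda'=\sup_\theta(1/t_L-1/t_0)$ and $\Lambda_L=\Lambda'+2$. With $a=\|x\|$, $b=\|x'\|$ and $\theta=\angle(x,x')$,
\[
d_L(x,x')^2=(a-b)^2+ab\,t_L^2,\qquad\|x-x'\|^2=(a-b)^2+ab\,t_0^2 .
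\]
Hence $\|x-x'\|\le(1+\Lambda't_0)\,d_L(x,x')$, and the first chain of inequalities follows. Inequality \eqref{eq:harm} is trivial if $d_L(x,\xd)\ge1/\Lambda_L$. Otherwise $a\ge1-1/\Lambda_L$, and $\Lambda't_0\le\Lambda'\|x-\xd\|/\sqrt a\le\Lambda_L\|x-\xd\|$.
\end{proof}

Let $D_l(u)$ be the diagonal matrix that indicates the positive entries of $W_lu$. Define $J_0=I$, $J_l(x)=D_l(F_{l-1}(x))W_lJ_{l-1}(x)$ and $J=J_L$. Then $F_l(x)=J_l(x)x$, and $J_l$ is piecewise constant along segments. Consequently,
\begin{equation}\label{eq:ftc}
F_l(x)-F_l(x')=\int_0^1J_l(x'+r(x-x'))(x-x')\,dr .
\end{equation}
The first step of the next proof is a form of the weight distribution condition of \citet{hv}, restricted to ranges as in \citet{cocola}.

\begin{lemma}\label{lem:hidden}
Suppose $\eta\le c$. With probability at least $1-C/M$, the following hold for all $v$ and all non-zero $x,x'$:
\begin{enumerate}
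\item[\rm(F1)] $|\|J(x)v\|-\|v\||\le C\eta\|v\|$;
\item[\rm(F2)] $|\|F(x)-F(x')\|-d_L(x,x')|\le C\eta\,d_L(x,x')$;
\item[\rm(F3)] $\|J(x)-J(x')\|^2\le C(\eta+L\angle(x,x'))$;
\item[\rm(F4)] $J(x)=J(\xd)$ whenever $\|x-\xd\|\le M^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One layer.} Write the rows of $W_l$ as $\sqrt{2/M}\,g_i$. On a fixed subspace $E$ of dimension at most $2n$, consider the symmetric forms
\[
\widehat P_{u,v}(a,b)=\frac2M\sum_{i=1}^M1_{\ip{g_i}u>0}\,1_{\ip{g_i}v>0}\,\ip{g_i}a\ip{g_i}b,\qquad P_{u,v}=\E\widehat P_{u,v}.
\]
Fix a unit vector $a\in E$ and put $q=C_0nL\log M$, with $C_0$ a large constant. Split $\ip{g_i}a^2=f_i+f_i'$, where $f_i=\min\{\ip{g_i}a^2,4\log M\}$. Since $\E e^{f_i'/4}\le1+\sqrt2/M$, we have $\E f_i'\le C/M$, and $\sum_if_i'\le4q$ except with probability $Ce^{-q}$.

By Sauer's lemma, the indicators take at most $(M+1)^{4n}$ patterns as $u,v$ vary in $E$. Symmetrisation, the maximal inequality for finite classes and the bounded differences inequality \citep{blm} therefore bound the uniform deviation of the truncated part by $C\log M\sqrt{q/M}$, except with probability $e^{-q}$.

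Again by Sauer's lemma, $J_{l-1}$ takes at most $(M+1)^{nL}$ values. Condition on the earlier layers. Take a union bound over the spaces $E=\operatorname{ran}J_{l-1}(x)+\operatorname{ran}J_{l-1}(x')$, over a $1/4$-net of at most $9^{2n}$ vectors $a$ in each, and over $l$. With probability at least $1-C/M$, in operator norm on every such $E$,
\begin{equation}\label{eq:wdc}
\sup_{u,v\in E}\|\widehat P_{u,v}-P_{u,v}\|\le\eta_0:=\frac{C\eta}{L\log M}.
\end{equation}
Since $P_{u,u}=I$ for $u\ne0$, induction gives (F1) for every $J_l$. In particular $F_l(x)\ne0$ for $x\ne0$.

\emph{Distances.} Take unit vectors $u,v\in E$, and set $t=\|u-v\|$, $u'=\sigma(W_lu)$ and $v'=\sigma(W_lv)$. Insert $u'-v'=\int_0^1D_l(v+r(u-v))W_l(u-v)\,dr$ into $\|u'-v'\|^2$ and into $\ip{u'-v'}{u'+v'}$. Comparison with the expectations, using \eqref{eq:wdc}, gives
\[
\big|\|u'-v'\|^2-\Phi(t)^2\big|\le\eta_0t^2,\qquad\big|\|u'\|^2-\|v'\|^2\big|\le2\eta_0t,
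\]
where $\Phi(t)^2=2-2\kappa(1-t^2/2)\asymp t^2$. The distance between the normalised vectors $u'$ and $v'$ is thus $\Phi(t)e^{O(\eta_0)}$. The function $\Phi$ increases, and $\Phi(t)/t$ is non-increasing by convexity of $\kappa$. Hence $\Phi$ is $1$-Lipschitz in logarithmic coordinates.

Let $\theta=\angle(x,x')>0$; the case $\theta=0$ follows from (F1). By the above, the normalised vectors $F_l(x)$ and $F_l(x')$ have distance $\hat t_l=t_le^{O(l\eta_0)}$. The ratios $\nu=\|F(x)\|/\|x\|$ and $\nu'=\|F(x')\|/\|x'\|$ are $1+O(\eta)$. Since $t_l\le CLt_L/(l+1)$, they also satisfy
\[
|\nu-\nu'|\le C\eta_0\sum_{l<L}t_l\le C\eta\,t_L .
\]
Let $a=\|x\|\ge b=\|x'\|$. The planar vectors $(a\nu-b\nu',\sqrt{ab\nu\nu'}\,\hat t_L)$ and $(a-b,\sqrt{ab}\,t_L)$ have lengths $\|F(x)-F(x')\|$ and $d_L(x,x')$. They differ by at most $C\eta\,d_L(x,x')$, which proves (F2).

\emph{Jacobians.} The form $I-P_{u,v}$ is twice the Gaussian second moment over a wedge of angle $\angle(u,v)$, so its norm is at most $C\angle(u,v)$. By \eqref{eq:wdc} and $\hat t_l\le C\theta$, each layer changes $\ip{J_l(x)a}{J_l(x')a}$ by at most $C(\eta_0+\theta)$ for a unit vector $a$. Summing over the layers and using (F1) proves (F3).

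Finally, given the earlier layers and $\|F_{l-1}(\xd)\|\ge1/2$, each entry of $W_lF_{l-1}(\xd)$ has modulus at most $M^{-4}$ with probability at most $CM^{-7/2}$. Except with probability $C/M$, none of these $LM\le M^2$ entries is that small and all rows of all $W_l$ have norm at most $2$. Each $F_l$ is $2$-Lipschitz by \eqref{eq:ftc}, so (F4) follows.
\end{proof}

From now on we condition on hidden layers that satisfy (F1)--(F4). In particular, $F$ is $(1+C\eta)$-Lipschitz.

\subsection{Sets that contain a solution and sets that do not}

The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{v\in T}\ip gv$, with $g$ standard Gaussian. It is translation invariant. We use the following standard consequences of Gaussian concentration and the comparison theorems of Sudakov--Fernique, Chevet and Gordon \citep{gordon85,gordon88,vershynin}. Put $G=\sqrt mA$.
\begin{enumerate}
\item[(G1)] If $f$ is $\zeta$-Lipschitz, then $w(f(T))\le\zeta w(T)$.
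\item[(G2)] If $T_1,\dots,T_k\subset r\B$, then $w(\bigcup_iT_i)\le\max_iw(T_i)+r\sqrt{2\log k}$.
\item[(G3)] If $T\subset r\B$ and $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:
\[
\sup_{v\in T}\|Gv\|\le w(T)+r(\sqrt m+t),\qquad\min_{\|u\|=1}\sup_{v\in T}\ip u{Gv}\ge w(T)-r(\sqrt m+t).
\]
\item[(G4)] If $T$ consists of unit vectors, then $\inf_{v\in T}\|Gv\|\ge\sqrt{m-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$.
\item[(G5)] Given $k$ subspaces of dimension at most $d$, let $\chi\in(0,1)$ and $\chi^2m\ge C(d+\log k)$. With probability at least $1-2e^{-c\chi^2m}$, we have $|\ip{Av}{Av'}-\ip v{v'}|\le\chi\|v\|\|v'\|$ whenever $v,v'$ lie in the same one of these subspaces.
\end{enumerate}
The next two lemmas compare a width with $\sqrt m$ times a distance. Their constants agree, which is why the transition is sharp.

\begin{lemma}\label{lem:hit}
Suppose $\eta\le c$. Fix $x_0\ne0$, a number $d\ge d_L(x_0,\xd)$, and a non-empty compact convex set $T\subset r\B$ with $r\le c\min\{d,\|x_0\|/L\}$. If $w(T)\ge(1+\eps)\sqrt m\,d$, then $x_0+T$ contains a solution with high probability.
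\end{lemma}
\begin{proof}
Put $\Delta(h)=F(x_0+h)-F(x_0)-J(x_0)h$. By \eqref{eq:ftc} and (F3), $\Delta$ is $\zeta$-Lipschitz on $r\B$, where $\zeta$ is an absolute multiple of $\sqrt{\eta+Lr/\|x_0\|}$. The point $x_0+h$ is a solution exactly when
\[
GJ(x_0)h=z(h):=G(F(\xd)-F(x_0))-G\Delta(h).
\]
By (F2), (G1) and (G3), with high probability
\begin{equation}\label{eq:zbound}
\sup_{h\in T}\|z(h)\|\le(1+\eps/2)(1+C\eta)\sqrt m\,d+\zeta w(T)+2\zeta r\sqrt m .
\end{equation}
Apply (G1) to the inverse of $J(x_0)$ on its range, and then use the second part of (G3). With high probability, the support function of the compact convex set $GJ(x_0)T$ is at least
\[
(1-C\eta)w(T)-4r\sqrt m
\]
on the unit sphere. The set thus contains the centred ball of that radius. For small $c$, this radius is at least the right-hand side of \eqref{eq:zbound}. The map $h\mapsto\{h'\in T:GJ(x_0)h'=z(h)\}$ therefore has non-empty convex values, and its graph is closed. Kakutani's theorem gives a fixed point.
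\end{proof}

Write $\hat d(x)=\|F(x)-F(\xd)\|$ and, for a set $Q$, put $Q_D=\{x\in Q:\hat d(x)\le D\}$. By (F2) and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:colip}
\|x-\xd\|\le CL\,\hat d(x).
\end{equation}

\begin{lemma}\label{lem:miss}
Suppose $\eta\le c$. Let $Q\ni\xd$ be independent of $A$, with $Q\cap(\xd+M^{-5}\B)$ star-shaped about $\xd$. If $w(F(Q_D))\le(1-\eps)\sqrt m\,D$ for all $D>0$, then with high probability
\[
\|\net(x)-y\|\ge\tfrac\eps4\,\hat d(x)\qquad\text{for all }x\in Q_M .
\]
\end{lemma}
\begin{proof}
Consider the unit vectors $(F(x)-F(\xd))/\hat d(x)$ for $x\in Q_M\setminus\{\xd\}$. Since $\xd\in Q_D$, those with $D/(1+\eps/2)<\hat d(x)\le D$ form a set of width at most
\[
(1+\eps/2)\,w(F(Q_D))/D\le(1-\eps/2)\sqrt m .
\]
At most $C\log M$ such shells cover the range $M^{-6}<\hat d(x)\le M$.

The remaining points lie in $\xd+M^{-5}\B$ by \eqref{eq:colip}, and $F$ is linear there by (F4). By star-shapedness, any finite collection of their unit vectors lies in $(F(Q_D)-F(\xd))/D$ for small $D$. These vectors thus form one more set of width at most $(1-\eps)\sqrt m$. Apply (G4) with $t=\eps\sqrt m/8$ to each of the sets. We may assume $m\ge8/\eps$, since otherwise the probability bound is vacuous.
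\end{proof}

\subsection{Error estimates for general seminorms}

Let $\mathcal D=\bigcup_{t>0}t(K-\xd)$ be the descent cone of $R$, and put $\omega=w(\mathcal D\cap\B)$. For linear Gaussian measurements the threshold is $\sqrt m\approx\omega$. Depth adds a second term, which involves $K$ far from $\xd$.

\begin{theorem}\label{thm:general}
Let $\eps\in(0,1)$ and $\eta\le c$.
\begin{enumerate}
\item If $\sqrt m\ge(1+\eps)\big(\omega+\Lambda_L\,w(K\cap2\B)\big)$, then with high probability the inversion succeeds and
\begin{equation}\label{eq:stab}
\|x-\xd\|\le CL\,\|\net(x)-y\|
\end{equation}
holds for all $x\in K$.
\item Suppose $L\ge C$, and that some unit vector $x_0$ has $R(x_0)\le\eps R(\xd)/4$. If $\sqrt m\le(1-\eps)\Lambda_L\,w(K\cap\frac cL\B)$, then with high probability the inversion fails.
\end{enumerate}
\end{theorem}
\begin{proof}
1. On $K_D$ we have $d_L(x,\xd)\le D':=(1+C\eta)D$, and so $\|x\|\le1+D'$. Suppose first that $D'\le1$, and put $t=\sup_{K_D}\|x-\xd\|>0$. Then $w(K_D)\le\min\{\omega t,w(K\cap2\B)\}$, and \eqref{eq:harm} gives $1/D'\le1/t+\Lambda_L$. Hence
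\[
w(K_D)\le D'\big(\omega+\Lambda_Lw(K\cap2\B)\big).
\]
For $D'>1$ the same bound follows from $K_D\subset D'(K\cap2\B)$. By (G1), Lemma~\ref{lem:miss} applies with tolerance $\eps/4$, and $\|\net(x)-y\|\ge\eps\hat d(x)/16$ on $K_M$.

If $x\in K$ and $\hat d(x)>M$, choose $\beta>1$ with $\hat d(x/\beta)=M$. Homogeneity gives $\|\net(x)-y\|\ge\beta(\eps M/16-\|y\|)$ and $\hat d(x)\le\beta(M+2)$. Since $\|y\|\le4$ with high probability and $M$ is large, $\|\net(x)-y\|\ge c\,\hat d(x)$ on all of $K$. Now use \eqref{eq:colip} and Lemma~\ref{lem:reg}.

2. For large $L$, Lemma~\ref{lem:kernel} gives $d_L(x_0,\xd)\le d:=(1+\eps/4)/\Lambda_L$. The set $T=(1-\eps/2)(K\cap\frac cL\B)$ satisfies
\[
w(T)\ge(1+\eps/2)\sqrt m/\Lambda_L\ge(1+\eps/5)\sqrt m\,d .
\]
Lemma~\ref{lem:hit} gives a solution in $x_0+T$, where $R\le(1-\eps/4)R(\xd)$. Lemma~\ref{lem:reg} applies.
\end{proof}

\begin{remark}\label{rem:sc}
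The failure cannot be detected by linearisation. If $\sqrt m\ge(1+\eps)\omega$, then (F1), (G1) and (G4) show that, with high probability, $\ker AJ(\xd)$ meets $\mathcal D$ only at zero. Thus $\xd$ is a strict local minimiser of $R$ among solutions, and the linearised source condition $(AJ(\xd))^\top v^\dagger\in\partial R(\xd)$ holds for some $v^\dagger$. This requirement on $m$ does not involve $L$.
\end{remark}

\subsection{The sharp threshold for sparse inputs}

Let $S=\supp\xd$ and $s=|S|$, and put
\[
\tau=\sqrt{2\log(n/m)},\qquad\lambda=\sqrt m/\tau .
\]
The next lemma gives nonlinear versions of the quotient property \citep{woj} and the null space property of compressed sensing, with the same constant $\lambda$ in both. The clipping step in its proof comes from the linear theory (cf.\ \citealp{crpw}).

\begin{lemma}\label{lem:l1}
Let $\eps\in(0,1)$, $\eta\le c$ and $m\le cn$.
\begin{enumerate}
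\item Fix $x_0$ with $L\,d_L(x_0,\xd)\le C_0\|x_0\|$, and allow the constants to depend also on $C_0$. With high probability there is a solution $\tilde x$ with
\[
\|\tilde x-x_0\|_1\le(1+\eps)\lambda\,d_L(x_0,\xd).
\]
\item Suppose $s\log(L+1)\le cm$ and $\lambda\ge C$. With high probability, \eqref{eq:stab} holds for all $x$ with $\|x\|\le\sqrt n$ and
\[
\|x_{S^c}\|_1\le(1-\eps)\lambda\,d_L(x,\xd).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. Put $d=d_L(x_0,\xd)$, $\mu=(1+\eps)\lambda d$ and $T=\{h:\|h\|_1\le\mu,\ \|h\|\le2d/\tau\}$. Choose $m$ disjoint blocks of $\lfloor n/m\rfloor$ coordinates. Every vector with one entry $\mu/m$ in each block, and zeros elsewhere, lies in $T$. For large $\tau$ it follows that
\[
w(T)\ge\mu\,\E\max_{i\le n/m}g_i\ge(1-\eps/4)\mu\tau\ge(1+\eps/2)\sqrt m\,d .
\]
For large $\tau$, the radius $2d/\tau$ also meets the requirement of Lemma~\ref{lem:hit}.

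2. Put $\mu=(1-\eps/2)\lambda$ and $Q=\{x:\|x_{S^c}\|_1\le\mu\hat d(x)\}$. By (F2), the vectors in the statement lie in $Q_M$. By (F4), $Q$ has the star-shapedness required in Lemma~\ref{lem:miss}. We bound $w(F(Q_D))$ by covering $Q_D$.

By \eqref{eq:colip}, the parts $x_S$ are covered by $(CL)^s$ balls of radius $D$. The parts $x_{S^c}$ lie in an $\ell_1$-ball of radius $\mu D$. Maurey's lemma \citep{vershynin} covers this ball by $\binom{2n+k}k$ Euclidean balls of radius $\mu D/\sqrt k$. Take $k=\lceil m/\tau^3\rceil$. The radius is then at most $\sqrt\tau D$, and for large $\tau$
\[
\log\binom{2n+k}k\le k\log\frac{3e\tau^3n}m\le k\tau^2\le\frac m\tau+\frac m{\lambda^2}.
\]
Let $T$ be the part of $Q_D$ in one product of two covering balls. Write $g_{S^c}=g'+g''$, where $g'$ is obtained by clipping the entries to $[-\tau,\tau]$. Then
\[
\E\|g''\|^2\le n\,\E(|g_1|-\tau)_+^2\le2ne^{-\tau^2/2}/\tau^3=2m/\tau^3 .
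\]
We bound $\ip{g'}{x_{S^c}}$ by $\tau\mu D$, and the other two terms by centring at the covering balls:
\[
w(T)\le\tau\mu D+D\,\E\|g_S\|+\sqrt\tau D\,\E\|g''\|\le D\big((1-\eps/2)\sqrt m+\sqrt s+\sqrt{2m}/\tau\big).
\]
Since $F(Q_D)\subset F(\xd)+D\B$, (G1) and (G2) yield
\[
\frac{w(F(Q_D))}{\sqrt m\,D}\le(1+C\eta)\Big(1-\frac\eps2+\sqrt{\frac sm}+\frac{\sqrt2}\tau\Big)+\sqrt{\frac{2s\log(CL)}m+\frac2\tau+\frac2{\lambda^2}}\le1-\frac\eps4 .
\]
Lemma~\ref{lem:miss} and \eqref{eq:colip} complete the proof.
\end{proof}

We can now replace the random inverse problem by a deterministic one. Define
\[
V(\mu)=\min_{x\in\R^n}\big\{\|x\|_1+\mu\,d_L(x,\xd)\big\},\qquad\lambda_*=\sup_{x\ne\xd}\frac{\|\xd\|_1-\|x\|_1}{d_L(x,\xd)} .
\]
Thus $V(\mu)\le\|\xd\|_1$, with equality exactly when $\mu\ge\lambda_*$.

\begin{theorem}\label{thm:main}
Let $R=\|\cdot\|_1$ and $\eps\in(0,1)$. Suppose that
\[
\eta\le c,\qquad m\le cn,\qquad s\log(L+1)\le cm,\qquad L\le c\lambda .
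\]
Then the following hold with high probability.
\begin{enumerate}
\item $V((1-\eps)\lambda)\le\min\{\|x\|_1:\net(x)=y\}\le V((1+\eps)\lambda)$.
\item If $(1-\eps)\lambda\ge\lambda_*$, then \eqref{eq:stab} holds on $K$ and the inversion succeeds.
\item If $(1+\eps)\lambda<\lambda_*$, then the inversion fails.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $j\notin S$. Given $x$, put $d=d_L(x,\xd)$ and $\bar x=x_S+\|x_{S^c}\|\mathbf e_j$. The vectors $x$ and $\bar x$ have the same norm and the same inner product with $\xd$, so $d_L(\bar x,\xd)=d$. Also $\|x_{S^c}\|\le\|x-\xd\|\le CLd\le\eps\lambda d/2$. If $\|x_{S^c}\|_1>(1-\eps/2)\lambda d$, we conclude that
\[
\|x\|_1>\|\bar x\|_1+(1-\eps)\lambda d\ge V((1-\eps)\lambda).
\]
Since $V\le\|\xd\|_1\le\sqrt n$, part 2 of Lemma~\ref{lem:l1}, with tolerance $\eps/2$, gives \eqref{eq:stab} for every $x$ with $\|x\|_1\le V((1-\eps)\lambda)$. No such $x$ other than $\xd$ is a solution. This proves the lower bound in part 1. Together with Lemma~\ref{lem:reg}, it also proves part 2.

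Let $x_0$ attain $V((1+\eps)\lambda)$. The vector $\cos\vartheta_L\,\mathbf e_j$ has $d_L$-distance $\sin\vartheta_L$ from $\xd$, so
\begin{equation}\label{eq:spike}
V(\mu)\le1+\mu\sin\vartheta_L .
\end{equation}
It follows that $d_L(x_0,\xd)\le\sin\vartheta_L+1/\lambda$. This is at most an absolute multiple of $1/L$. It is also at most $0.96$, because $\sin\vartheta_L\le\sqrt{1-\pi^{-2}}<0.95$. Hence $\|x_0\|\ge0.04$, and part 1 of Lemma~\ref{lem:l1} gives the upper bound. Part 3 follows from that bound and Lemma~\ref{lem:reg}.
\end{proof}

The numerator in $\lambda_*$ is at most $\min\{\sqrt s\|x-\xd\|,\|\xd\|_1\}$. By \eqref{eq:harm} and \eqref{eq:spike}, we therefore have
\begin{equation}\label{eq:lstar}
\frac{\|\xd\|_1-1}{\sin\vartheta_L}\le\lambda_*\le\sqrt s+\Lambda_L\|\xd\|_1 .
\end{equation}
For entries of equal modulus, the lower bound is asymptotically exact at every depth.

\begin{corollary}\label{cor:flat}
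Let $R=\|\cdot\|_1$, and let $\xd$ have $s$ non-zero entries of equal modulus. Consider a sequence of problems, with $L$ fixed or varying, such that
\[
s\to\infty,\qquad sL^2/n\to0,\qquad\eta\to0,\qquad\log M=O(\log n).
\]
Suppose that $m/m_*\to q\in(0,\infty)$, where
\[
m_*=\frac{2s}{\sin^2\vartheta_L}\log\frac n{sL^2}.
\]
If $q>1$, the inversion succeeds with probability tending to one. If $q<1$, it fails with probability tending to one. In that case $\ip{\hat x}{\xd}\to0$ in probability, uniformly over the $\ell_1$-minimising solutions $\hat x$.
\end{corollary}
\begin{proof}
We first show that
\begin{equation}\label{eq:flat}
d_L(x,\xd)\ge\sin\vartheta_L\,\big(1-|\ip x{\xd}|\big).
\end{equation}
Put $a=\|x\|$, $z=\cos\angle(x,\xd)$, $k=\kappa_L(z)$ and $k_0=\cos\vartheta_L$. Then
\[
d^2:=d_L(x,\xd)^2=1-k^2+(a-k)^2=(1-ak)^2+a^2(1-k^2).
\]
If $z\le0$, then $0\le k\le k_0$ and $d\ge\sin\vartheta_L$. If $0<z<1$, convexity gives $z\le k\le k_0+(1-k_0)z$. Hence $0\le k-z\le k_0(1-z)$ and $1-k^2\ge(1-k_0^2)(1-z)$. By Cauchy--Schwarz,
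\[
1-az=(1-ak)+a(k-z)\le d\sqrt{1+\frac{(k-z)^2}{1-k^2}}\le\frac d{\sqrt{1-k_0^2}} .
\]
The remaining cases of \eqref{eq:flat} follow by continuity. Since $\|x_S\|_1\ge\sqrt s\,|\ip x{\xd}|$, we obtain $\lambda_*\le\sqrt s/\sin\vartheta_L$. With \eqref{eq:lstar}, this gives $\lambda_*\sim\sqrt s/\sin\vartheta_L$.

Put $X=n/(sL^2)$. Then $n/m\asymp X/\log X$, so $\log(n/m)\sim\log X$ and $\lambda/\lambda_*\to\sqrt q$. For every fixed $\eps$, the hypotheses of Theorem~\ref{thm:main} eventually hold. Its exceptional probability tends to zero because $m/\log n$ is bounded below. This proves success for $q>1$ and failure for $q<1$.

Let $q<1$ and $\beta=|\ip{\hat x}{\xd}|$. With probability tending to one, $\hat x\ne\xd$, so $\hat x$ violates \eqref{eq:stab}. Lemma~\ref{lem:l1}, Theorem~\ref{thm:main}, \eqref{eq:spike} and \eqref{eq:flat} then give
\[
\sqrt s\,\beta+(1-\eps)\lambda\sin\vartheta_L\,(1-\beta)\le\|\hat x\|_1\le1+(1+\eps)\lambda\sin\vartheta_L .
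\]
Dividing by $\sqrt s$ gives $\beta\le2\eps/(1-\sqrt q)+o(1)$, and $\eps$ is arbitrary.
\end{proof}

Compared with linear measurements, the factor $1/\sin^2\vartheta_L$ is approximately $1.11$, $1.32$, $1.58$, $1.86$ and $2.18$ for $L=1,\dots,5$. It is asymptotic to $L^2/(9\pi^2)$.

\begin{example}[Total variation]
Let $R=\TV$ be the isotropic discrete total variation of a square image with $n$ pixels, as used by \citet{wb}. Suppose $\eta\le c$ and $m\le cn$. Apply part 1 of Lemma~\ref{lem:l1} to a constant image $x_0$ of norm one. Since $\TV(h)\le4\|h\|_1$, with high probability every reconstruction from exact data satisfies
\[
\TV(x^\alpha)\le C\lambda/L\qquad\text{for all }\alpha>0 .
\]
The discrete Sobolev inequality bounds the Euclidean distance of an image $x$ from its mean by $C\TV(x)$ \citep{nw}. For $L\gg\lambda$, the reconstruction is thus almost constant, whatever the input was. The inversion fails with high probability if $m/\log(n/m)\le cL^2\TV(\xd)^2$.

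Conversely, the columns of the pseudo-inverse of the discrete gradient have norm $O(\sqrt{\log n})$ \citep{hr}. H\"older's inequality then gives $w(K\cap2\B)\le C(1+\TV(\xd)\log n)$. By Theorem~\ref{thm:general}, the inversion succeeds with high probability if $m\ge C\omega^2+CL^2(1+\TV(\xd)\log n)^2$.
\end{example}

\section{Iterative inversion below the variational threshold}\label{sec:iter}

We now show that the factor $L^2$ is a cost of the variational model, which an efficient method can reduce. Our method first locates the input to within $O(1/L)$, using smoothed back-projections at shrinking scales. It then runs a thresholded Landweber iteration with a frozen Jacobian. It draws on spherical gradient estimates \citep{fkm}, thresholded back-projection \citep{pvy} and nonlinear iterative hard thresholding \citep{blumensath}.

\subsection{The iteration}

Fix a small absolute constant $c_0$. Let $\rho_k=\pi(3/4)^k$, and let $k_*$ be the first index with $\rho_k\le c_0/L$. Split the outputs into blocks of sizes
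\[
m_k=\lfloor(k+1)(3/4)^km/32\rfloor\qquad(0\le k<k_*)
\]
and a remaining block of size $m_{k_*}\ge m/2$. Let $A_k$ and $y_k$ be the corresponding parts of $A$ and $y^\delta$, multiplied by $\sqrt{m/m_k}$.

Start from $u_0=\mathbf e_1$. Given the unit vector $u_k$, let $\nu_k$ minimise $\|y_k-\nu A_kF(u_k)\|$ over $\nu\in\R$. For $k<k_*$, draw $M^2$ independent uniform unit vectors $\xi_i\perp u_k$, and put
\[
p_k(\xi)=\cos(\rho_k/2)\,u_k+\sin(\rho_k/2)\,\xi,\qquad U_k=\frac1{M^2}\sum_iF(p_k(\xi_i))\,\xi_i^\top .
\]
Compute
\[
\tilde v_k=U_k^\top A_k^\top\big(y_k-\nu_kA_kF(u_k)\big).
\]
Obtain $v_k$ from $\tilde v_k$ by keeping the entries on $\supp u_k$ and the $s$ other entries of largest modulus. Then $v_k\perp u_k$. Set $u_{k+1}=p_k(v_k/\|v_k\|)$; if $v_k=0$, use a coordinate vector outside $\supp u_k$ instead.

Let $H_s$ keep the $s$ entries of largest modulus, and write a subscript $*$ for $k_*$. The second phase is
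\begin{equation}\label{eq:landweber}
x^0=H_s(\nu_*u_*),\qquad x^{j+1}=H_s\Big(x^j+J(u_*)^\top A_*^\top\big(y_*-A_*F(x^j)\big)\Big).
\end{equation}
Computing $x^j$ takes a number of arithmetic operations polynomial in $M$ and $j$.

\subsection{Error estimate}

We first compare the signal carried by a back-projection with its operator norm. Constants may depend on the fixed number $c_0$.

\begin{lemma}\label{lem:smooth}
Suppose $\eta\le c/(nL^3)$ and $k<k_*$, and drop the index $k$. Write $\xd=\cos\theta\,u+\sin\theta\,\xi^\dagger$ with a unit vector $\xi^\dagger\perp u$, and assume $\rho/4\le\theta\le\min\{\rho,3\pi/4\}$. Then $\bar U=\E_\xi[F(p(\xi))\xi^\top]$ satisfies
\[
\|\bar U^\top F(\xd)-b\,\xi^\dagger\|+\|\bar U^\top F(u)\|\le C\eta,\qquad\|\bar U\|\le\frac C{nL^{3/2}\rho^{1/2}},
\]
for some $b\ge1/(CnL^3\rho)$.
\end{lemma}
\begin{proof}
By (F1) and (F2), $\ip{F(x)}{F(x')}=\kappa_L(\ip x{x'})+O(\eta)$ for unit vectors. Symmetry gives the first estimate with
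\[
b=\E[Z\kappa_L(a_0+a_1Z)],\qquad a_0=\cos\theta\cos(\rho/2),\qquad a_1=\sin\theta\sin(\rho/2)\asymp\rho^2 .
\]
Here $Z=\ip\xi{\xi^\dagger}$ has density proportional to $(1-z^2)^{(n-4)/2}$, and $\E Z^2=1/(n-1)$. The quantity $Z(\kappa_L(a_0+a_1Z)-\kappa_L(a_0))$ is non-negative. For $Z>0$ it is at least $\kappa_L'(a_0)a_1Z^2$, by convexity. So $b\ge\kappa_L'(a_0)a_1/(2n)$. Since $\arccos a_0\le\min\{3\rho/2,3\pi/4\}$, Lemma~\ref{lem:kernel} gives the bound on $b$.

We have $\bar Uu=0$. For a unit vector $v\perp u$, an independent copy $\xi'$ of $\xi$, and $\gamma=\sin(\rho/2)$,
\[
\|\bar Uv\|^2=\E\big[\kappa_L\big(1-\gamma^2(1-\ip\xi{\xi'})\big)\ip\xi v\ip{\xi'}v\big]+O(\eta/n).
\]
The expectation does not depend on $v$. Averaging over an orthonormal basis of $u^\perp$ shows that it equals
\begin{align*}
\frac{\E[Z\kappa_L(1-\gamma^2(1-Z))]}{n-1}&\le\frac{\gamma^2}{n-1}\,\E\big[Z^2\kappa_L'(1-\gamma^2(1-|Z|))\big]\\
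&\le\frac C{nL^3\gamma}\,\E\big[Z^2(1-|Z|)^{-3/2}\big]\le\frac C{n^2L^3\rho}.
\end{align*}
The three inequalities use convexity, Lemma~\ref{lem:kernel} and $n\ge10$, respectively.
\end{proof}

\begin{theorem}\label{thm:iter}
Let $\xd$ be a unit vector with at most $s$ non-zero entries. Let the noise $y^\delta-y$ be a fixed vector, chosen before the weights and the random directions. Suppose
\[
\eta\le\frac c{nL^3},\qquad m\ge CLs\log\frac{en}s,\qquad\delta\le cL^{-3/2}.
\]
Then, with probability at least $1-C/M-Ce^{-cm/L}\log M$,
\[
\|x^j-\xd\|\le2^{-j}+16\delta\qquad\text{for all }j\ge0 .
\]
\end{theorem}
\begin{proof}
Write $y_k=A_kF(\xd)+z_k$. For $k<k_*$ we have $m_k\asymp(k+1)\rho_km$, so $\|z_k\|\le C\delta/\sqrt{\rho_k}$. Also $\|z_*\|\le2\delta$. Each $A_k$ is independent of $u_k$ and, for $k<k_*$, of $U_k$.

\emph{First phase.} We prove $\angle(u_k,\xd)\le\rho_k$ by induction. The case $k=0$ is trivial. Let $\theta=\angle(u_k,\xd)\le\rho_k$. If $\theta<\rho_k/4$, any step of angle $\rho_k/2$ proves the claim for $k+1$. If $\theta>3\pi/4$, then $k=0$ and $u_1\perp u_0$, so $\angle(u_1,\xd)\le3\pi/4$. In all other cases Lemma~\ref{lem:smooth} applies.

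Since $\E\|U_k-\bar U\|_F^2\le4/M^2$, we have $\|U_k-\bar U\|\le\eta$ except with probability $4/(ML^3)$. Consider the index sets $I$ that consist of $\supp u_k\cup S$ and at most $s$ further indices. There are at most $(en/s)^s$ of them. Each space spanned by $U_k\R^I$, $F(u_k)$ and $F(\xd)$ has dimension at most $(k+2)s+3$. Apply (G5) to $A_k$ and these spaces, with $\chi=c_1(L\rho_k)^{-1/2}$ for a small constant $c_1$. This is allowed because $\chi^2m_k\asymp c_1^2(k+1)m/L$. Summed over $k$, the exceptional probabilities are at most $C/M+Ce^{-cm/L}$.

Since $\|F(\xd)-F(u_k)\|\le C/L$, we get
\[
|\nu_k-1|\le\frac{\|y_k-A_kF(u_k)\|}{\|A_kF(u_k)\|}\le\frac CL .
\]
Thus $f=F(\xd)-\nu_kF(u_k)$ has norm at most $C/L$, and $\|U_k^\top f-b\xi^\dagger\|\le C\eta$. Now $\tilde v_k=U_k^\top A_k^\top(A_kf+z_k)$. For every $I$ as above,
\[
\|(\tilde v_k)_I-b\xi^\dagger\|\le C\|U_k\|\Big(\frac\chi L+\|z_k\|\Big)+C\eta\le\frac{C(c_1+c)}{nL^3\rho_k}\le\frac b{12},
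\]
provided $c_1$ and $c$ are small. Among vectors with at most $s$ non-zero entries outside $\supp u_k$, the vector $v_k$ is closest to $\tilde v_k$, and $b\xi^\dagger$ is a competitor. Taking $I\supset\supp v_k$ gives $\|v_k-b\xi^\dagger\|\le b/6$, and hence $\angle(v_k,\xi^\dagger)\le1/2$. Therefore
\[
\angle(u_{k+1},\xd)\le\angle(u_{k+1},p_k(\xi^\dagger))+|\theta-\rho_k/2|\le\rho_k/4+\rho_k/2=\rho_{k+1}.
\]

\emph{Second phase.} The same estimate for $\nu_*$, now with $\|u_*-\xd\|\le c_0/L$ and $\delta\le c_0/L$, gives $\|x^0-\xd\|\le r:=C_2c_0/L$ with high probability. Here $C_2$ does not depend on $c_0$. Put
\[
\Delta(h)=F(\xd+h)-F(\xd)-J(u_*)h .
\]
By (F3), $\Delta$ is $\frac1{64}$-Lipschitz on $r\B$ if $c_0$ and $\eta$ are small. This requirement and $r\le1/2$ fix $c_0$, before all other constants.

Let $\Sigma$ be the set of $2s$-sparse vectors. By (G2), $w(\Sigma\cap\B)\le C\sqrt{s\log(en/s)}\le\sqrt{m_*}$. Apply (G1) and (G3) to $\Delta(\Sigma\cap2^{-i}r\B)$ for $i=0,1,\dots$, until the radius is below $M^{-5}$. Below that radius $\Delta$ is linear by (F4). Using also (F1) and (G5), we obtain with high probability
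\[
\|A_*\Delta(h)\|\le\tfrac6{64}\|h\|,\qquad\big|\ip{A_*J(u_*)v}{A_*J(u_*)v'}-\ip v{v'}\big|\le\tfrac1{16}\|v\|\|v'\|
\]
for all $h\in\Sigma\cap r\B$ and $v,v'\in\Sigma$.

Let $h^j=x^j-\xd$. The error after applying $H_s$ in \eqref{eq:landweber} is at most twice the error of its argument on $S\cup\supp x^{j+1}$. If $\|h^j\|\le r$, it follows that
\[
\|h^{j+1}\|\le2\Big(\tfrac1{16}\|h^j\|+2\|A_*\Delta(h^j)\|+2\|z_*\|\Big)\le\tfrac12\|h^j\|+8\delta .
\]
Since $16\delta\le r$, the errors stay in $r\B$, and induction proves the theorem.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{cor:flat}, let $\eta\le c/(nL^3)$, let $L$ exceed a large constant, and take $m\sim m_*/2$. Then eventually $m\ge CLs\log(en/s)$. With probability tending to one, \eqref{eq:landweber} converges to $\xd$ for exact data. On the same network and the same data, every $\ell_1$-minimising solution is asymptotically orthogonal to $\xd$.
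\end{remark}

\section{Conclusions \& Outlook}\label{sec:outlook}

For wide bias-free Gaussian ReLU encoders, we have located the number of outputs at which $\ell_1$-regularised inversion starts to recover a very sparse input. This number grows quadratically with the depth, up to the logarithmic factor. Total variation reconstructions become almost constant when the depth is large compared with $\sqrt m$. For sparse inputs and wider layers, an efficient iteration needs only linear growth in the depth. A poor variational reconstruction therefore does not show that a network has discarded its input, or even that recovery is computationally hard.

The results have limits. They concern random weights and hidden layers wider than the input, and do not cover trained or convolutional networks. The positive variational statements concern global minimisers; we do not show that coordinate descent finds them. The constant is sharp for the $\ell_1$-norm, while our conditions for the total variation differ by logarithmic factors and additive terms.

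Three questions remain open: the exact threshold when $m$ is proportional to $n$, the effect of biases and other proximal activations, and whether the factor $L$ in Theorem~\ref{thm:iter} is necessary for polynomial-time methods.

\end{document}
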